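# Exponentially Many Normal Matrices with the Same Upper Triangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $N\times N$ normal matrix has as many real parameters as its upper triangle, and the triangle has been used as a set of coordinates for generating random normal matrices. We ask how many normal matrices can share one triangle. The largest number of regular (nondegenerate) solutions is shown to grow exponentially in $N^2$: it is at most $2^{N(N-1)}$ and, for large $N$, at least $e^{N^2/21000}$. The lower bound holds on a nonempty open set of triangles. The number for a typical Gaussian triangle is not determined. It is also shown that, for $N\ge4$, no rule for choosing a normal completion of a triangle of independent complex Gaussians yields a unitarily invariant ensemble.

## I. Introduction

The classical random matrix ensembles can be described through their eigenvalues or through their entries. A hermitian matrix is fixed by its upper triangle, and the entries of a Ginibre matrix [1] obey no constraint at all. For normal matrices, $[M,M^\dagger]=0$, the eigenvalue description is well developed, and universality is known in the bulk and at regular edges [2,3]. Much less is known about the entries.

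The normal matrices form a set of real dimension $N^2+N$, as do the upper triangular matrices. In his study of cubic repulsion, Oas [4] therefore took the entries on and above the diagonal as free parameters, drew them from a Gaussian distribution, and searched numerically for the rest. He gave the solution for $N=2$ and remarked that the general equations have many solutions.

A normal matrix with a prescribed upper triangle $T$, diagonal included, will be called a *completion* of $T$. Ikramov [5] asked whether one always exists, and settled the case $N=3$. The existence problem for general $N$ was taken up by Friedland [6]. Completions of prescribed blocks are treated in [7,8]. We know of no earlier estimate of how the number of completions grows with $N$.

Familiar matrix equations have solutions labeled by signs or by orderings of eigenvalues, which would suggest a number like $2^N$ or $N!$. In this paper the maximal number of regular completions will be shown to be far larger, with logarithm of exact order $N^2$.

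In section II the count is defined and bounded from above. In section III it is bounded from below by the number of orthogonal projections with certain prescribed entries. In section IV such projections are produced from a Schubert problem. In section V we return to random triangles and show that an invariant ensemble cannot be obtained by choosing among their completions.

## II. Regular Completions, Upper Bound

Let $\mathcal N_N$ be the manifold of normal matrices with $N$ distinct eigenvalues. Its tangent space at $M$ consists of the $E$ with

$$[E,M^\dagger]+[M,E^\dagger]=0. \tag{1}$$

Indeed, in an eigenbasis of $M$ this equation determines $E_{kj}$ from $E_{jk}$ for $j<k$, with $|E_{kj}|=|E_{jk}|$, and leaves $N^2+N$ real parameters. The following terms will be used.

- A solution of $F(x)=v$, where $F$ is a smooth map between manifolds of equal dimension, is *regular* if $dF(x)$ is invertible.
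- A completion is *regular* if it lies in $\mathcal N_N$ and (1) has no nonzero strictly lower triangular solution.
- $\nu_N$ is the largest number of regular completions of an $N\times N$ triangle.

By the implicit function theorem, regular solutions *persist*: if $F(x,\eta)$ is smooth and $F(x,0)=v$ has $D$ regular solutions, then $F(x,\eta)=v$ has $D$ regular solutions near them for small $\eta$. In particular $\nu_N$ is attained on an open set of triangles.

We first record that completions exist, claiming no novelty for this fact or its proof (see [5,6]). The $j$th row and $j$th column of a normal matrix have equal length. Multiplying the difference of their squared lengths by $j$ and summing gives

$$\sum_{j<k}(k-j)|M_{kj}|^2=\sum_{j<k}(k-j)|M_{jk}|^2. \tag{2}$$

Thus $\operatorname{Tr}M^\dagger M\le N\operatorname{Tr}T^\dagger T$, and the map $M\mapsto T$ is proper on the normal matrices.

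The normal matrices with a repeated eigenvalue form a closed semialgebraic set of dimension at most $N^2+N-4$. The complement of its image is open and connected, so over that complement the map has a degree modulo 2. By (2), a diagonal $T$ with distinct entries is its own only completion, and by (1) it is regular. The degree is therefore one. By Sard's theorem almost every $T$ has only regular completions, and an odd number of them. By properness every $T$ has at least one completion.

For the upper bound put $m=N(N-1)/2$ and consider

$$[T+L,\;T^\dagger+L']=0,$$

where $L$ is strictly lower and $L'$ strictly upper triangular. Each equation has degree at most one in $L\in\mathbb C^m$ and at most one in $L'\in\mathbb C^m$. A regular completion gives a solution $(L,L^\dagger)$. The linearization there is injective, since it is the complexification of (1) on strictly lower triangular matrices.

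Any finite set of such solutions remains regular for $2m$ generic linear combinations of the equations. The bihomogeneous Bézout theorem [9] allows such a system at most $\binom{2m}{m}$ isolated solutions. Hence

$$\nu_N\le\binom{2m}{m}\le 2^{N(N-1)}. \tag{3}$$

## III. Reduction to Projections

Write $M=A+iB$, so that points of $\mathcal N_n$ are commuting hermitian pairs $(A,B)$. For a real antisymmetric matrix $h$ and a complex matrix $C$ define

$$F_{h,C}(A,B)=\big(A+i\,h\circ B,\ \operatorname{Re}\operatorname{diag}(CB)\big), \tag{4}$$

where $\circ$ is the entrywise product. The value is a hermitian matrix together with a real $n$-vector. Let $\nu(h,C)$ be the supremum over $v$ of the number of regular solutions of $F_{h,C}=v$.

For $h_{jk}=\operatorname{sgn}(k-j)$ and $C=I$, the value (4) is just the upper triangle of $M$, so $\nu(h,I)=\nu_n$. Other choices of $h$ and $C$ will now be simulated by triangles of larger size.

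### A. Doubling

Let $\hat h$ be a real antisymmetric $2n\times2n$ matrix with $n\times n$ blocks $\hat h^{st}$, and set

$$h=\tfrac14(\hat h^{11}+\hat h^{12}+\hat h^{21}+\hat h^{22}),\qquad h'=\tfrac14(\hat h^{11}-\hat h^{12}-\hat h^{21}+\hat h^{22}).$$

Both are antisymmetric. We show that

$$\nu(\hat h,I)\ge\nu(h,C)\qquad\text{for every }C. \tag{5}$$

Let $O=2^{-1/2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}$. For a $2n\times 2n$ matrix $\hat Y$, denote the blocks of $O\hat YO$ by $\hat Y_{++},\hat Y_{+-},\hat Y_{-+},\hat Y_{--}$. Prescribing the diagonal of a hermitian $\hat B$ is equivalent to prescribing $\operatorname{diag}(\hat B_{++}+\hat B_{--})$ and $\operatorname{Re}\operatorname{diag}\hat B_{-+}$.

Take as parameters $(A,B),(A',B')\in\mathcal N_n$ and $K\in\mathbb C^{n\times n}$. Their total real dimension is $4n^2+2n=\dim\mathcal N_{2n}$. With $J=\begin{pmatrix}0&-K^\dagger\\K&0\end{pmatrix}$ and $\eta>0$, define a commuting hermitian pair by

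$$O\hat AO=e^{\eta J}(A\oplus\eta^{-2}A')e^{-\eta J},\qquad O\hat BO=e^{\eta J}(B\oplus B')e^{-\eta J}.$$

Put $\hat Q=\hat A+i\hat h\circ\hat B$. The five quantities below are together an invertible linear function of $F_{\hat h,I}(\hat A,\hat B)$. Expanding the exponentials shows that they extend smoothly to $\eta=0$, with the values indicated:

$$
\begin{aligned}
\eta^2\hat Q_{--}&\to A',\\
-\eta\,\hat Q_{-+}&\to A'K,\\
\operatorname{diag}(\hat B_{++}+\hat B_{--})&\to\operatorname{diag}(B+B'),\\
\hat Q_{++}&\to A+ih\circ B+K^\dagger A'K+ih'\circ B',\\
\eta^{-1}\operatorname{Re}\operatorname{diag}\hat B_{-+}&\to\operatorname{Re}\operatorname{diag}(KB-B'K).
\end{aligned}\tag{6}
$$

Suppose that $F_{h,C}=(Q_0,b_0)$ has $D$ regular solutions. Let $\Lambda=\operatorname{diag}(1,\dots,n)$, and let $K_0$ be $C$ with its diagonal entries halved. Set the five quantities equal to

$$\Lambda,\qquad\Lambda K_0,\qquad0,\qquad Q_0+K_0^\dagger\Lambda K_0,\qquad b_0.$$

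At $\eta=0$ the first two equations give $A'=\Lambda$ and $K=K_0$. Since $B'$ commutes with $\Lambda$ it is diagonal, and the third equation gives $B'_{jj}=-B_{jj}$. Then $h'\circ B'=0$, and the last two equations become $F_{h,C}(A,B)=(Q_0,b_0)$. The same elimination applies to the linearized equations, because $dA'=0$ forces $[\Lambda,dB']=0$. There are thus $D$ regular solutions at $\eta=0$, and they persist for small $\eta>0$.

For small $\eta$ the eigenvalues of $\eta^{-2}A'$ are large and distinct, so $(\hat A,\hat B)\in\mathcal N_{2n}$. By the chain rule and the equality of dimensions, these pairs are regular solutions for a common value of $F_{\hat h,I}$. They are distinct, since $\hat B_{++}$ tends to $B$, and $B$ determines $A=Q_0-ih\circ B$. This proves (5).

### B. Prescribed patterns

Let $\sigma_1,\dots,\sigma_4$ be four orderings of $n$ indices, with $\sigma_s(j)$ the position of $j$. Label the rows of a $4n\times4n$ matrix by listing the indices in the order $\sigma_1$, then in the order $\sigma_2$, and so on.

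Apply (5) twice to the sign matrix of this list, the first time with $C=I$. The result is the average of its sixteen $n\times n$ blocks. The off-diagonal blocks are constant and cancel in pairs, so

$$\nu_{4n}\ge\nu(h,C),\qquad h_{jk}=\frac1{16}\sum_{s=1}^4\operatorname{sgn}\big(\sigma_s(k)-\sigma_s(j)\big). \tag{7}$$

Building a pattern from orderings that mostly cancel is McGarvey's device from voting theory [10].

Call a set $\Gamma$ of unordered pairs *admissible* if it is the set on which such an $h$ is nonzero. Write $B_\Gamma$ for the entries of $B$ on $\Gamma$, and $A_{\Gamma^c}$ for the entries of $A$ off $\Gamma$, diagonal included.

For $\tau>0$ the map $(A,B)\mapsto(\tau A,B)$ is a diffeomorphism of $\mathcal N_n$. In $\tau A+ih\circ B$, divide the entries on $\Gamma$ by $ih_{jk}$ and the others by $\tau$. At $\tau=0$ the map (4) becomes

$$(A,B)\mapsto\big(B_\Gamma,\ A_{\Gamma^c},\ \operatorname{Re}\operatorname{diag}(CB)\big). \tag{8}$$

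By persistence, if $\Gamma$ is admissible and (8) has $D$ regular solutions for some $C$ and some value, then $\nu_{4n}\ge D$.

### C. Projections

We now take $B$ to be an orthogonal projection. Two extra indices are needed to keep its eigenvalues from splitting.

Let $R$ and $Z$ be disjoint index sets, and let $\Gamma_0$ be a set of $|R||Z|$ pairs in $R\cup Z$. On the projections of rank $|R|$, suppose that $p\mapsto p_{\Gamma_0}$ has $D$ regular solutions for some value. Suppose also that the range of each is a graph over $\mathbb C^R$.

Adjoin indices $\alpha$ and $\omega$, and put $Z'=Z\cup\{\alpha\}$ and $R'=R\cup\{\omega\}$. Let $\Gamma$ consist of $\Gamma_0$, the pairs joining $\alpha$ to $R'$, and the pairs joining $\omega$ to $Z'$. Then $|\Gamma|=|R'||Z'|$. We show that (8) has $D$ regular solutions for a suitable $C$ and a suitable value.

Extend each $p$ to a projection $P$ by $Pe_\alpha=0$ and $Pe_\omega=e_\omega$. All $D$ extensions have the same $P_\Gamma$. The range of $P$ is a graph over $\mathbb C^{R'}$, and its kernel is a graph over $\mathbb C^{Z'}$. The hermitian matrices split orthogonally as $\mathcal T_P\oplus\mathcal C_P$. Here $\mathcal C_P$ consists of those commuting with $P$. The space $\mathcal T_P$, tangent to the projections, consists of those mapping the range into the kernel and the kernel into the range.

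Let $E\in\mathcal T_P$ have $E_\Gamma=0$. The vector $Ee_\alpha$ lies in the range of $P$ and vanishes on $R'$, so it is zero. Likewise $Ee_\omega=0$. Thus $E$ is a tangent vector at $p$, and $E=0$ by hypothesis. Counting dimensions, $E\mapsto E_\Gamma$ is an isomorphism on $\mathcal T_P$.

An element of $\mathcal C_P$ supported on $\Gamma$ is orthogonal to every $E_\Gamma$, and therefore vanishes. So $A\mapsto A_{\Gamma^c}$ is an isomorphism on $\mathcal C_P$, and a common value of $A_{\Gamma^c}$ determines one $A\in\mathcal C_P$ for each $P$. Choose this value generically. Then each $A$ has distinct eigenvalues, and its unit eigenvectors $\psi_l$ satisfy

$$\psi_l(\alpha)\ne0\ \text{ if }P\psi_l=0,\qquad\psi_l(\omega)\ne0\ \text{ if }P\psi_l=\psi_l. \tag{9}$$

Let the only nonzero entries of $C$ be $C_{j\alpha}=\bar c_j$ for $j\in Z'$ and $C_{j\omega}=\bar c_j$ for $j\in R'$. The last component of (8) then consists of

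$$\operatorname{Re}(c_jB_{j\alpha})\quad(j\in Z'),\qquad\operatorname{Re}(c_jB_{j\omega})\quad(j\in R'). \tag{10}$$

These numbers are the same for all $D$ projections. The pairs $(A,P)$ therefore give a common value of (8), and it remains to choose $c$ so that they are regular.

Let $(dA,dB)$ be a tangent vector annihilated by (8). Write $dB=E+\Theta$ with $E\in\mathcal T_P$ and $\Theta\in\mathcal C_P$. The part of $[dA,P]+[A,dB]=0$ that commutes with $P$ is $[A,\Theta]=0$. Hence $\Theta=\sum_l\theta_l\psi_l\psi_l^\dagger$ with real $\theta_l$.

Let $\Pi$ be the oblique projection onto $\mathbb C^{Z'}$ along the range of $P$. Since $dB_\Gamma=0$, the vector $dB\,e_\alpha$ lies in $\mathbb C^{Z'}$. Also $\Pi Ee_\alpha=0$. Thus

$$dB\,e_\alpha=\Pi\Theta e_\alpha=\sum_{l:\,P\psi_l=0}\theta_l\,\overline{\psi_l(\alpha)}\;\Pi\psi_l=\Phi\,\theta^{\rm ker},$$

where $\theta^{\rm ker}$ lists the $\theta_l$ occurring in the sum. The square matrix $\Phi$ does not depend on $c$. It is invertible by (9), because $\Pi$ maps $\ker P$ isomorphically onto $\mathbb C^{Z'}$.

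The first half of (10) now gives $\operatorname{Re}(\operatorname{diag}(c)\Phi)\,\theta^{\rm ker}=0$. The determinant of this real system is a polynomial in the $c_j$ and $\bar c_j$. Its coefficient of $\prod_{j\in Z'}c_j$ is $2^{-|Z'|}\det\Phi\neq0$. So for generic $c$ we have $\theta^{\rm ker}=0$, at all $D$ solutions at once.

The same argument with $\omega$ removes the other $\theta_l$. Then $E_\Gamma=0$, so $dB=0$. Finally $dA\in\mathcal C_P$ and $dA_{\Gamma^c}=0$, so $dA=0$. We have shown:

*If $p\mapsto p_{\Gamma_0}$ has $D$ regular solutions for some value, all with ranges that are graphs over $\mathbb C^R$, and if the enlarged pattern $\Gamma$ is admissible, then $\nu_{4(|R|+|Z|+2)}\ge D$.*

## IV. Number of Completions

Our equations are real, and a count of their complex solutions gives no lower bound. The pattern will therefore be chosen so that, in a limit, they become holomorphic in suitable variables. Every solution of the limiting system then produces a completion.

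### A. A bilinear system

Fix an integer $a\ge1$ and sixteen generic complex $2a\times10a$ matrices $G_i$. Consider the subspaces $S\subset\mathbb C^{10a}$ of dimension $2a$ with

$$\dim(S\cap\ker G_i)\ge a,\qquad i=1,\dots,16. \tag{11}$$

Each condition defines a Schubert variety whose partition is the $a\times a$ square. The codimensions add up to $16a^2$, the dimension of the Grassmannian.

Two standard facts apply. By Kleiman's theorem [11], generic Schubert varieties meet transversally, so the number $D$ of solutions is their intersection number. Schubert classes multiply by the Littlewood–Richardson rule [12], so $D$ is the multiplicity of $\det^{8a}$ in $V^{\otimes16}$. Here $V$ is the irreducible representation of $GL_{2a}$ with highest weight $(a^a,0^a)$.

Since $V^*\otimes\det^a\cong V$, we have $D=\sum_\lambda m_\lambda^2$, where $V^{\otimes8}=\bigoplus m_\lambda V_\lambda$ and $\lambda$ runs over the partitions of $8a^2$ with at most $2a$ rows. We estimate this by comparing dimensions, in the manner of [13]. With $d_\lambda=\dim V_\lambda$, the Cauchy–Schwarz inequality gives

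$$(\dim V)^{16}=\Big(\sum m_\lambda d_\lambda\Big)^2\le D\sum d_\lambda^2.$$

By Cauchy's identity,

$$\sum d_\lambda^2=\dim\operatorname{Sym}^{8a^2}(\mathbb C^{2a}\otimes\mathbb C^{2a})\le\binom{12a^2}{4a^2}\le\Big(\frac{27}4\Big)^{4a^2}.$$

By Weyl's dimension formula,

$$\dim V=\prod_{1\le j\le a<k\le2a}\Big(1+\frac a{k-j}\Big)\ge2^{a^2},$$

because $\log(1+a/x)$ is convex and the differences $k-j$ have mean $a$. Together these give

$$D\ge(4/3)^{12a^2}. \tag{12}$$

Next (11) is written as a square bilinear system, an idea due to Hauenstein, Hein and Sottile [14]. The unknowns are an $8a\times10a$ matrix $X$ and sixteen $a\times10a$ matrices $Y_i$. The first $8a$ columns of $X$, and the first $a$ columns of each $Y_i$, are fixed to be the identity. The equations are

$$XY_i^{\mathsf T}=0,\qquad G_iY_i^{\mathsf T}=0,\qquad i=1,\dots,16. \tag{13}$$

There are $160a^2$ equations and $160a^2$ unknowns. The matrices are coordinates for $S=\ker X$ and for the row spaces $W_i$ of the $Y_i$.

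In this chart the first set of equations cuts out the manifold $\mathcal I=\{(S,W_1,\dots,W_{16}):W_i\subset S\}$. It does so transversally, since $X$ is surjective on any complement of $W_i$. The second set says that $G_i|_{W_i}=0$. These restrictions can be changed arbitrarily by changing the $G_i$, so by Sard's theorem their common zeros on $\mathcal I$ are regular for generic $G_i$.

Each solution of (11) gives such a zero. After a generic change of basis of $\mathbb C^{10a}$, all of these lie in the chart. Thus (13) has at least $D$ regular solutions.

### B. The pattern

Let $R$ index the $10a$ columns, divided into consecutive groups $R_1,R_2,R_3$ of sizes $a,7a,2a$. Stack $X$, the complex conjugates $\bar Y_i$, and the $G_i$ into one matrix $\delta$. Its row set $Z$ has $56a$ elements, grouped as in Table I. Write $\mathcal Y=\bigcup\mathcal Y_i$ and $\mathcal G=\bigcup\mathcal G_i$.

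**Table I.** The rows of $\delta$. The last two columns list the pairs that make up $\Gamma_0$.

| Row group | Size | Block of $\delta$ | Joined in $R$ to | Joined in $Z$ to |
|---|---|---|---|---|
| $\mathcal X$ | $8a$ | $X$ | $R_1\cup R_2$ | $\mathcal Y$ |
| $\mathcal Y_i$ | $a$ | $\bar Y_i$ | $R_1$ | $\mathcal X\cup\mathcal G_i$ |
| $\mathcal G_i$ | $2a$ | $G_i$ | $R$ | $\mathcal Y_i$ |

The table contains $560a^2=|R||Z|$ pairs. The entries of $\delta$ on the pairs between $Z$ and $R$ are the identity blocks and the $G_i$. The entries of $\delta\delta^\dagger$ on the pairs inside $Z$ are $XY_i^{\mathsf T}$ and $G_iY_i^{\mathsf T}$. Prescribing these entries is therefore exactly the system (13).

For $\varepsilon>0$ let $p$ be the projection onto $\{(u,\varepsilon\delta u):u\in\mathbb C^R\}$. The map $\delta\mapsto p$ parameterizes the projections whose ranges are graphs over $\mathbb C^R$, and

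$$\varepsilon^{-1}p_{ZR}=\delta(1+\varepsilon^2\delta^\dagger\delta)^{-1},\qquad\varepsilon^{-2}p_{ZZ}=\delta(1+\varepsilon^2\delta^\dagger\delta)^{-1}\delta^\dagger.$$

At $\varepsilon=0$ the right sides are $\delta$ and $\delta\delta^\dagger$. By persistence, $p\mapsto p_{\Gamma_0}$ has $D$ regular solutions of the kind required in section III.

It remains to check admissibility. Put $\mathcal G'=\mathcal G\cup\{\alpha\}$ and $R_1'=R_1\cup\{\omega\}$, and let $\mathcal O$ be the set of all indices outside $\mathcal Y\cup\mathcal G$. Take

$$
\begin{aligned}
\sigma_1&:\ \mathcal X,\ \mathcal Y,\ \mathcal G',\ R_1',\ R_2,\ R_3,\\
\sigma_2&:\ \mathcal G',\ R_3,\ \mathcal X,\ R_2,\ \mathcal Y,\ R_1',\\
\sigma_3&:\ \mathcal Y_1,\mathcal G_1,\ \dots,\ \mathcal Y_{16},\mathcal G_{16},\ \mathcal O,\\
\sigma_4&:\ \mathcal O,\ \mathcal Y_{16},\mathcal G_{16},\ \dots,\ \mathcal Y_1,\mathcal G_1.
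\end{aligned}
$$

Inside each displayed group, $\sigma_2$ reverses $\sigma_1$ and $\sigma_4$ reverses $\sigma_3$. The first two orderings agree exactly on

$$\mathcal X\times(\mathcal Y\cup R_1'\cup R_2),\qquad\mathcal Y\times R_1',\qquad\mathcal G'\times R'.$$

The last two agree exactly on $\bigcup_i\mathcal Y_i\times\mathcal G_i$. These sets of pairs are disjoint and their union is $\Gamma$, so $\Gamma$ is admissible. Since $|R|+|Z|+2=66a+2$, we obtain $\nu_{264a+8}\ge D$.

Finally, $\nu_{N+1}\ge\nu_N$. To see this, replace $T$ by $T\oplus z$, where $z$ is not an eigenvalue of any regular completion $M$. If a strictly lower triangular $E$ with last row $(w,0)$ solves (1) at $M\oplus z$, then $(M-z)w^\dagger=0$. Hence $w=0$, and $M\oplus z$ is regular.

Combining this with (3) and (12), and using $12\log(4/3)/264^2>1/21000$, we reach the main result.

*For every integer $a\ge1$ and every $N\ge264a+8$,*

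$$(4/3)^{12a^2}\le\nu_N\le2^{N(N-1)}.$$

*In particular, for all large $N$ there is a nonempty open set of $N\times N$ upper triangles, each shared by at least $e^{N^2/21000}$ normal matrices.*

## V. Random Upper Triangles

A method that generates normal matrices from random triangles must select one completion. One might hope that some selection reproduces one of the unitarily invariant ensembles of [4]. An exact identity rules this out.

Let $N\ge4$ and $M=U\operatorname{diag}(z)U^\dagger$, with $z$ fixed and $U$ Haar distributed. Consider

$$\Psi=M_{12}M_{24}\overline{M_{34}}\,\overline{M_{13}}-M_{13}\overline{M_{23}}\,M_{24}\overline{M_{14}},$$

which involves only entries above the diagonal. For $H_1,\dots,H_4$ in the span of $A$ and $B$, put

$$\kappa(H_1,H_2,H_3,H_4)=\big\langle(H_1)_{12}(H_2)_{23}(H_3)_{34}(H_4)_{41}\big\rangle.$$

Any four distinct indices give the same average, so $\kappa$ is cyclically symmetric. Expanding $M=A+iB$,

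$$\langle\Psi\rangle=\kappa(M,M,M^\dagger,M^\dagger)-\kappa(M,M^\dagger,M,M^\dagger)=4\big[\kappa(A,B,A,B)-\kappa(A,A,B,B)\big]. \tag{14}$$

This average is a symmetric polynomial in the eigenvalues, of degree two in $z$ and two in $\bar z$. It is unchanged by a common translation. With $w_j=z_j-N^{-1}\sum_kz_k$, it is therefore a linear combination of $\sum|w_j|^4$, $(\sum|w_j|^2)^2$ and $|\sum w_j^2|^2$.

By (14) it vanishes for real $z$. For $N\ge4$ the ratio $\sum w_j^4/(\sum w_j^2)^2$ is not constant on real centered vectors. Hence $\langle\Psi\rangle$ is a multiple of

$$\mathcal A(z)=\Big(\sum|w_j|^2\Big)^2-\Big|\sum w_j^2\Big|^2.$$

To find the constant take $z=(1,i,0,\dots,0)$, for which $\mathcal A=4(N-2)/N$. Then $A=uu^\dagger$ and $B=vv^\dagger$, where $v$ is uniform on the unit sphere of $u^\perp$. With $q=I-uu^\dagger$, the average over $v$ is

$$\langle v_j\bar v_kv_l\bar v_m\rangle_v=\frac{q_{jk}q_{lm}+q_{jm}q_{lk}}{N(N-1)}.$$

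It follows that

$$\kappa(A,B,A,B)=\frac{2\langle|u_1u_2u_3u_4|^2\rangle}{N(N-1)},\qquad\kappa(A,A,B,B)=\frac{\langle|u_1u_2u_3|^2(2|u_4|^2-1)\rangle}{N(N-1)}.$$

Since $\langle|u_1u_2u_3|^2\rangle=1/[N(N+1)(N+2)]$, we find for every $z$ that

$$\langle\Psi\rangle=\frac{\mathcal A(z)}{N(N^2-1)(N^2-4)}. \tag{15}$$

By the triangle inequality $\mathcal A\ge0$, with equality exactly when the eigenvalues lie on a line.

Now let $M$ be any random normal matrix whose law is invariant under unitary conjugation and has finite fourth moments. Its off-diagonal entries have mean zero, by invariance under diagonal unitaries. If those above the diagonal are independent, then $\Psi$ has mean zero. Averaging (15) over $z$ then forces $\mathcal A=0$ almost surely. This gives a counterpart to the Porter–Rosenzweig characterization of the Gaussian ensembles [15].

*For $N\ge4$, a unitarily invariant random normal matrix with finite fourth moments and independent entries above the diagonal has collinear eigenvalues almost surely.*

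Suppose that $T$ has independent nondegenerate complex Gaussian entries on and above the diagonal. By (2), any measurable choice of completion has finite fourth moments. If its law were invariant, its eigenvalues would be collinear. So would its diagonal entries, which are convex combinations of the eigenvalues. For Gaussian diagonal entries this has probability zero.

*For $N\ge4$, no rule, deterministic or randomized, for choosing a completion of such a Gaussian triangle produces a unitarily invariant ensemble.*

This statement concerns exact completions with no triangles discarded. The procedure of [4] stops at a finite tolerance and may restart, and the statement does not contradict the agreement of spacing statistics reported there.

## VI. Conclusion

The upper triangle supplies the right number of parameters for a normal matrix, and every triangle occurs. The largest number of regular completions, however, has logarithm of order $N^2$, the same order as the Bézout bound. For $N\geq 4$, independent Gaussian triangles also fail to give an invariant ensemble, however the completion is chosen. Equation (15) measures the correlation that they lack.

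The constants in the two bounds are far apart, and we have not shown that $N^{-2}\log\nu_N$ converges. The triangles constructed here have entries on widely separated scales. They form a set of positive Gaussian probability, but the argument gives no useful estimate of that probability. Whether a typical Gaussian triangle also has $e^{cN^2}$ completions for some $c>0$ remains open.

## References

[1] J. Ginibre, J. Math. Phys. **6**, 440 (1965).

[2] Y. Ameur, H. Hedenmalm and N. Makarov, Duke Math. J. **159**, 31 (2011).

[3] H. Hedenmalm and A. Wennman, Acta Math. **227**, 309 (2021).

[4] G. Oas, *Universal cubic eigenvalue repulsion for random normal matrices*, Phys. Rev. E **55**, 205 (1997).

[5] Kh. D. Ikramov, *Normal dilatation of triangular matrices*, Math. Notes **60**, 649 (1996).

[6] S. Friedland, *Normal matrices and the completion problem*, SIAM J. Matrix Anal. Appl. **23**, 896 (2002).

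[7] R. Bhatia and M.-D. Choi, *Corners of normal matrices*, arXiv:0707.2138.

[8] D. S. Kaliuzhnyi-Verbovetskyi, I. M. Spitkovsky and H. J. Woerdeman, *Matrices with normal defect one*, arXiv:0903.0090.

[9] A. Morgan and A. Sommese, Appl. Math. Comput. **24**, 101 (1987).

[10] D. C. McGarvey, Econometrica **21**, 608 (1953).

[11] S. L. Kleiman, Compositio Math. **28**, 287 (1974).

[12] W. Fulton, *Young Tableaux* (Cambridge University Press, 1997), Chaps. 8 and 9.

[13] I. Pak, G. Panova and D. Yeliussizov, J. Combin. Theory Ser. A **165**, 44 (2019).

[14] J. D. Hauenstein, N. Hein and F. Sottile, arXiv:1406.0864; N. Hein and F. Sottile, arXiv:1504.00979.

[15] C. E. Porter and N. Rosenzweig, Ann. Acad. Sci. Fenn. Ser. A VI **44** (1960).
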